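# Finite-time Non-overshooting Leader-following Consensus Control from Relative Measurements Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-time leader-following consensus without overshoot for integrator chains of order $n\ge2$ on a fixed directed graph rooted at the leader. The homogeneous protocol of Li, Polyakov, Wang and Zheng solves this problem with a transmitted vector that gives every follower its exact error to the leader. We show that this vector can be removed, provided that an upper bound on the mean hitting times of the graph is known. For each homogeneity degree in $[-1,0)$, one memoryless feedback of the local disagreement gives global finite-time stability and an invariant non-overshooting cone, which can be tuned to contain the earlier one. For degree $-1$ the feedback is bounded and, if its amplitude is large enough, rejects a bounded leader input and bounded matched disturbances. When only the leader is perturbed, it can be made safe for all states that need at most a prescribed fraction, less than one, of the available braking. No almost everywhere continuous feedback of the local disagreement achieves consensus and attains the fraction one, even on a path with two followers.

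## I. Introduction

In leader-following consensus, the followers of a Multi-Agent System (MAS) must reach the state of a leader that only some of them observe [1]. Applications often add a time constraint, that the error vanishes in finite time, and a space constraint, that no follower passes the leader on the way.

The time constraint is commonly met through homogeneity of negative degree [2], [3]. Finite-, fixed- and prescribed-time consensus protocols are given in [4]–[6], and distributed finite-time observers of arbitrary order are analyzed in [7]. These works do not constrain the sign of the error during the transient.

The space constraint leads to non-overshooting control. For one plant, it was obtained by backstepping in [8] and combined with finite-time convergence in [9], [10]. For networks, asymptotic non-overshooting regulation by dynamic feedback is treated in [11].

The closest work is that of Li, Polyakov, Wang and Zheng [12], whose Theorem 3 meets both constraints. Their agents transmit vectors $v_i$ defined by a network-wide algebraic equation, whose solution is $v_i=x_i-x_0$. The network therefore splits into independent plants, each controlled as in [9]. This requires the equation to be solved at every instant, and on a graph with cycles it is an algebraic loop.

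This paper proves the stability and non-overshooting conclusions of [12, Theorem 3] without the transmitted vector. The graph is fixed and rooted at the leader, and the design uses one bound $\bar g$ on its mean hitting times.

1. For every degree $\mu\in[-1,0)$, a memoryless law common to all followers, using only the local disagreement, gives global finite-time stability and an invariant non-overshooting cone. The cone can be tuned to contain that of [12], and the law is continuous for $\mu>-1$ (Theorem 3).
2. For $\mu=-1$ and every order $n\ge2$, both properties persist under a leader input and matched disturbances with any known bounds, if the amplitude satisfies an explicit inequality. The corresponding result in [12, Corollary 3c] is for $n=2$.
3. For bounded inputs and unperturbed followers, we determine exactly which of the braking cones of Section III-C can be made safe. They come arbitrarily close to the cone outside which even centralized control fails (Corollary 1).

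The gains in [12] need no graph information. Theorem 4c shows, for a class of laws that includes theirs, that some is unavoidable once the transmitted vector is removed. To our knowledge, no earlier protocol meets both constraints for high-order agents on general directed graphs from the local disagreement alone.

The main tool is a maximum principle on the graph for predicted positions, which reduces safety to a local braking rule. We then construct a feedback that obeys this rule and dominates the inputs of the neighbors. Several ingredients are borrowed: barriers defined by a braking maneuver [13], recursive barrier functions [8], nested homogeneous feedback [14], implicit Lyapunov functions [15], [3], and the weighted maximum used in small-gain theory [16].

Section II states the problem and Section III collects preliminaries. Section IV gives the design and its limits. Section V works out an example, and Section VI concludes.

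*Notations:* $\overline{1,N}=\{1,\dots,N\}$; $\eta_k$ is the $k$th canonical basis vector of $\mathbb R^n$; $\|\cdot\|$ is the maximum norm; $[s]^+=\max\{s,0\}$; $\mathrm{sat}(s)=\max\{-1,\min\{1,s\}\}$; $\mathrm{co}$ is the convex hull; gradients are row vectors; "a.e." means almost everywhere.

## II. Problem Formulation

*1) Agent dynamics:* the leader $0$ and the followers $\overline{1,N}$ obey
$$\dot x_i=Ax_i+B(u_i+q_i),\qquad A=\begin{pmatrix}\mathbf 0&I_{n-1}\\0&\mathbf 0^\top\end{pmatrix},\quad B=\eta_n,\tag{1}$$
with $n\ge2$ and $u_0=0$. The unknown signals $q_i$ are measurable, with $|q_0|\le D_0$ and $|q_i|\le D$ for $i\ge1$. The nominal model of [12] has $D_0=D=0$.

*2) Network:* the directed graph is fixed, and every follower is reachable from the leader. The weight $w_{ij}$ is positive if follower $i$ senses agent $j\ne i$, and zero otherwise. Each follower normalizes its weights so that $\sum_{j=0}^Nw_{ij}=1$.

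*3) Measured data:* let $e_i=x_i-x_0$ and $e=(e_1^\top,\dots,e_N^\top)^\top$. Follower $i$ knows only its local disagreement
$$y_i=\sum_{j=0}^Nw_{ij}(x_i-x_j)=e_i-\sum_{j=1}^Nw_{ij}e_j.\tag{2}$$

**Remark 1.** In this notation, the transmitted vectors of [12] solve $v_i=y_i+\sum_{j=1}^Nw_{ij}v_j$. They are not available here.

*4) Control problem:* we seek a protocol
$$u_i=\kappa(y_i),\qquad i\in\overline{1,N}.\tag{3}$$
If $\kappa$ is discontinuous, $u_i(t)$ is any measurable selection from its Filippov regularization at $y_i(t)$ [19]. Stability and invariance always refer to all solutions and all admissible $q_i$.

**Definition 1** (after [12]). The protocol (3) achieves *finite-time non-overshooting consensus* with the set $\Omega\neq\emptyset$ if

a) $e=\mathbf 0$ is Lyapunov stable and every solution vanishes after a finite time;

b) $\Omega$ is positively invariant and $\Omega\subset\Sigma:=\{e:e_{i,1}\le0,\ i\in\overline{1,N}\}$.

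A set of initial errors is called *safe* if all solutions starting in it remain in $\Sigma$.

## III. Preliminaries

### A. Elements of Graph Theory

Let $\mathcal W=\{w_{ij}\}_{i,j=1}^N$ and consider
$$g_0=0,\qquad g_i=1+\sum_{j=0}^Nw_{ij}g_j,\quad i\in\overline{1,N}.\tag{4}$$
The number $g_i$ is the mean time for the random walk with transition probabilities $w_{ij}$ to hit the leader from $i$.

**Lemma 1.** *The matrix $I_N-\mathcal W$ is invertible. If all nonzero weights are at least $w$, the solution of (4) satisfies $1\le g_i\le Nw^{-N}$.*

*Proof.* The walk hits the leader within $N$ steps with probability at least $w^N$. Hence $\mathcal W^N\mathbf 1\le(1-w^N)\mathbf 1$, while $\mathcal W\mathbf 1\le\mathbf 1$. So $\sum_k\mathcal W^k$ converges to $(I_N-\mathcal W)^{-1}$, and $g=\sum_k\mathcal W^k\mathbf 1$ obeys the bounds. ∎

In particular, (2) is an invertible linear change of coordinates. For $\bar g\ge1$, let $\mathbb G(\bar g)$ be the class of all graphs as in Section II, of any size, with $\max_ig_i\le\bar g$. For the unit weights of [12], normalization gives $w\ge1/N$, so a bound on $N$ provides a value of $\bar g$.

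### B. Elements of Homogeneity and Lyapunov Theory

Given $\mu\in[-1,0)$, put
$$\theta=-\frac{1+\mu}{\mu}\ge0,\qquad r_k=\theta+n+1-k,\quad k\in\overline{1,n+1}.$$
Let $G=\mathrm{diag}\{r_k\}_{k=1}^n$ and $\mathbf d(s)=\exp(sG)$. Then
$$\mathbf d(s)A=\exp(s)A\mathbf d(s),\qquad \mathbf d(s)B=\exp((1+\theta)s)B.\tag{5}$$

A function $h$ is *homogeneous of degree $\nu$* if $h(\mathbf d(s)z)=\exp(\nu s)h(z)$ for all $s$ and $z$. A *homogeneous cone* is a set invariant under every $\mathbf d(s)$. The dilation in [12] is $\mathbf d(-\mu s)$. It has the same cones, and a feedback of degree $\theta$ gives a nominal closed loop of degree $\mu$ in the sense of [12].

Define $\rho_0=0$ and $\rho_k(z)=\max_{j\le k}|z_j|^{1/r_j}$. The function $\rho_k$ has degree one and is locally Lipschitz where it is positive.

We use a standard fact: the derivative of a locally Lipschitz function of time vanishes a.e. on each of its level sets. Hence the derivative of a finite maximum equals a.e. that of any term attaining it.

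A *trajectory* is a solution of $\dot z=Az+Bz_{n+1}$ with a measurable, locally bounded input $z_{n+1}$. Differentiating an active term of $\rho_k$ and using $r_j\ge1$ for $j\le n$ gives
$$\dot\rho_k\le\max\{1,\ |z_{k+1}|/\rho_k^{r_{k+1}}\}\quad\text{a.e. on }\{\rho_k>0\}.\tag{6}$$

**Lemma 2** ([20], [21]). *Let $\mathcal F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose that the origin of $\dot y\in\mathcal F(y)$ is Lyapunov stable, and that every maximal solution exists for all $t\ge0$ and tends to zero. Then there is a smooth, positive definite, radially unbounded function $W$ with $\nabla W(y)f<0$ for all $y\ne\mathbf 0$ and $f\in\mathcal F(y)$.*

### C. Braking Cones

For $z\in\mathbb R^n$ and $a,\tau\ge0$, define
$$p_z(\tau)=\eta_1^\top\exp(\tau A)z=\sum_{k=1}^n\frac{z_k\tau^{k-1}}{(k-1)!},\qquad \beta(\tau)=\frac{\tau^{n+\theta}}{(n+\theta)(n-1)!},$$
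$$\mathcal K_a=\{z:\ p_z(\tau)\le a\beta(\tau)\ \text{ for all }\tau\ge0\}.$$
The set $\mathcal K_a$ is closed, convex, increasing in $a$, and contained in $\{z_1\le0\}$. It is a homogeneous cone, because for $\tau>0$
$$p_z(\tau)=\tau^{r_1}p_{\mathbf d(-\ln\tau)z}(1),\qquad\beta(\tau)=\tau^{r_1}\beta(1).\tag{7}$$

For $\mu=-1$ we have $\beta(\tau)=\tau^n/n!$. Then $\mathcal K_a$ consists of the states from which the constant input $-a$ prevents overshoot.

The invariant cone of [12, Theorem 3] is $\Omega_{\mathbf d}=\mathcal C^N$, where
$$\mathcal C=\{\mathbf 0\}\cup\{\mathbf d(s)z:\ s\in\mathbb R,\ z^\top Pz=1,\ Hz\ge0\}.$$
Here $P$ is a suitable positive definite matrix, and $H$ has rows $-\eta_1^\top(A+\lambda I_n)^{k-1}$, $k\in\overline{1,n}$, with $\lambda>0$.

**Lemma 3.** *For any such $P$ and $\lambda$, one has $\Omega_{\mathbf d}\subset\mathcal K_a^N$ for all large $a$. Every compact subset of $\operatorname{int}\Sigma$ also lies in $\mathcal K_a^N$ for all large $a$.*

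*Proof.* Suppose that all $z$ in a bounded set satisfy $p_z\le0$ on a common interval $[0,\tau_0]$, $\tau_0>0$. Since $\deg p_z<n+\theta$, the ratio $p_z/\beta$ is uniformly bounded on $[\tau_0,\infty)$. So the set lies in some $\mathcal K_a$. This proves the second claim.

The matrix $H^{-1}$ is lower triangular with diagonal entries $-1$. Hence each of its columns $z$ satisfies $p_z\le0$ on a common interval $[0,\tau_0]$. Every $z$ with $Hz\ge0$ is a nonnegative combination of these columns. Thus $\{z^\top Pz=1,\ Hz\ge0\}\subset\mathcal K_a$ for large $a$, and homogeneity gives $\mathcal C\subset\mathcal K_a$. ∎

## IV. Finite-time Non-overshooting Consensus Control Design

### A. Non-overshooting by Local Braking

For $a\ge0$ and $U>a+D_0+D$, put
$$\delta=\frac{U-a-D_0-D}{\bar g},\qquad a_i=a+\delta g_i,\qquad\Omega=\prod_{i=1}^N\mathcal K_{a_i}.\tag{8}$$
Then $\mathcal K_a^N\subset\Omega\subset\Sigma$. Followers with larger hitting times receive larger cones. The numbers $a_i$ appear only in the analysis.

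**Theorem 1.** *Let the graph belong to $\mathbb G(\bar g)$, and let $D_0=D=0$ if $\mu>-1$. Suppose that the inputs are measurable and locally bounded and that, for a.e. $t$, all $i$ and all $\tau>0$,*
$$p_{y_i(t)}(\tau)\ge\delta\beta(\tau)\quad\Longrightarrow\quad u_i(t)\le-U\tau^\theta.\tag{9}$$
*Then $\Omega$ is positively invariant. Moreover, for every initial error and every $T\ge0$,*
$$\max_ie_{i,1}(T)\le\max_i\,[p_{e_i(0)}(T)-a\beta(T)]^+.\tag{10}$$

*Proof.* Fix $T>0$. For $t\in[0,T]$ write $\tau=T-t$ and
$$f_i(t)=p_{e_i(t)}(\tau)-a_i\beta(\tau).$$
Since $\eta_1^\top\exp(\tau A)B=\tau^{n-1}/(n-1)!$,
$$\dot f_i=\frac{\tau^{n-1}}{(n-1)!}\left(u_i+q_i-q_0+a_i\tau^\theta\right).$$

Suppose that $f_i=\max_jf_j>0$ at some $t<T$. By (2) and (4),
$$p_{y_i}(\tau)=\Big(f_i-\sum_{j=1}^Nw_{ij}f_j\Big)+(aw_{i0}+\delta)\beta(\tau)\ge\delta\beta(\tau).$$
So (9) applies. As $a_i\le U-D_0-D$, and the disturbances vanish when $\theta>0$, we get $\dot f_i\le0$ at almost all such times. Therefore $[\max_jf_j]^+$ is nonincreasing on $[0,T]$.

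If $e(0)\in\Omega$, it follows that $f_i(t)\le0$ for all $0\le t\le T$. Since $T$ is arbitrary, $e(t)\in\Omega$. Comparing $t=T$ with $t=0$ and using $a_i\ge a$ gives (10). ∎

### B. A Homogeneous Feedback Obeying the Braking Rule

Rule (9) forces a follower to brake whenever $y_{i,1}>0$, however fast it is already retreating. We need a stabilizer compatible with this. We first construct a cone outside which the feedback will brake.

Set $\alpha_0=0$ and define recursively
$$\phi_k=\alpha_{k-1}-z_k\quad(k\le n),\qquad \alpha_k=b_k\rho_k^{r_{k+1}}\,\mathrm{sat}\!\left(\frac{2\phi_k}{\rho_{k-1}^{r_k}}-1\right)\quad(k<n).\tag{11}$$
Where $\rho_{k-1}=0$, the saturation is replaced by $\operatorname{sign}\phi_k$. The gains $b_k\ge2$ are chosen below. Thus $|\alpha_k|\le b_k\rho_k^{r_{k+1}}$, and
$$\alpha_k=-b_k\rho_k^{r_{k+1}}\ \text{ if }\phi_k\le0,\qquad\alpha_k=b_k\rho_k^{r_{k+1}}\ \text{ if }\phi_k\ge\rho_{k-1}^{r_k}.\tag{12}$$

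The function $\alpha_k$ depends on $z_1,\dots,z_k$ and has degree $r_{k+1}$. It is locally Lipschitz on $\{\rho_k>0\}$: this follows by induction where $\rho_{k-1}>0$, and the saturation is locally constant where $\rho_{k-1}=0$ and $z_k\ne0$. By the bound on $|\alpha_k|$, it is continuous everywhere.

Consequently, there is $\ell_k$, depending only on $n,\theta,b_1,\dots,b_{k-1}$, such that along every trajectory
$$|\dot\alpha_{k-1}|+\Big|\tfrac d{dt}\rho_{k-1}^{r_k}\Big|\le\ell_k\rho_k^{r_{k+1}}\quad\text{a.e. on }\{\rho_{k-1}>0,\ |z_k|\le(b_{k-1}+2)\rho_{k-1}^{r_k}\}.\tag{13}$$
Indeed, homogeneity reduces (13) to the compact sphere $\{\rho_{k-1}=1\}\subset\mathbb R^{k-1}$. Both functions are Lipschitz near it, and the velocity $(z_2,\dots,z_k)$ has norm at most $b_{k-1}+2$. With $\ell_1=0$, choose successively
$$b_k\ge\ell_k+2,\qquad k\in\overline{1,n}.$$

Define the closed and the open homogeneous cones
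$$\mathcal P=\{\phi_k\ge0,\ k\in\overline{1,n}\},\qquad\mathcal P^\circ=\{\phi_k>0,\ k\in\overline{1,n}\}.$$
Induction using (12) shows that
$$z_1,\dots,z_k<0\ \Rightarrow\ \phi_k>\rho_{k-1}^{r_k},\qquad z_1,\dots,z_k>0\ \Rightarrow\ \phi_k<0.\tag{14}$$

**Lemma 4.** *There is $C_0$ such that $\mathcal P\subset\mathcal K_{C_0}$.*

*Proof.* By (7), it suffices to bound $p_z(1)$ from above on $\mathcal P$. Let $z\in\mathcal P$ and $m=\|z\|\ge1$. Then $z_1\le0$, and $z_k\le b_{k-1}m^{r_k/r_{k-1}}=o(m)$ for $k\ge2$. For large $m$, some component therefore equals $-m$, and $p_z(1)\le-m/(n-1)!+o(m)<0$. On bounded sets $p_z(1)$ is bounded. ∎

**Lemma 5.** *For a trajectory on an interval with left endpoint $t_0$, consider the conditions*

- $(\mathrm A_k)$: $z_{k+1}\le-(b_k-1)\rho_k^{r_{k+1}}$ *a.e. on* $\{\phi_k<0\}$;
- $(\mathrm B_k)$: $z_{k+1}\ge(b_k-1)\rho_k^{r_{k+1}}$ *a.e. on* $\{\phi_k>\rho_{k-1}^{r_k}\}$.

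*Under $(\mathrm A_k)$, the inequality $\phi_k\ge0$ persists once it holds. Under $(\mathrm B_k)$, the inequality $\phi_k\le\rho_{k-1}^{r_k}$ persists once it holds, and it holds for $t\ge t_0+2\sigma\rho_k(z(t_0))$. The constant $\sigma$ depends only on $n$ and $\theta$.*

*Proof.* Assume $(\mathrm A_k)$, and suppose that $\phi_k=0$ at $t'$ and $\phi_k<0$ on $(t',t'']$. If $\rho_{k-1}>0$ at $t'$, then (13) applies near $t'$. It gives $\dot\phi_k\ge(b_k-1-\ell_k)\rho_k^{r_{k+1}}>0$ just after $t'$, a contradiction.

Otherwise $z_1=\dots=z_k=0$ at $t'$. On $(t',t'']$ we have $\rho_k>0$, hence $z_{k+1}<0$ a.e. Integration gives $z_1,\dots,z_k<0$, which contradicts (14).

Under $(\mathrm B_k)$, argue in the same way with $\chi=\phi_k-\rho_{k-1}^{r_k}$ vanishing at $t'$ and positive afterwards. The first case gives $\dot\chi<0$. The second gives $z_1,\dots,z_k>0$, again contradicting (14).

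For the time bound, let $R=\rho_k(z(t_0))$. If $R=0$, then $\chi=0$ at $t_0$. Otherwise choose $\sigma$ so that
$$2^{-r_1}\frac{\sigma^m}{m!}>\sum_{l<m}\frac{\sigma^l}{l!},\qquad m\in\overline{1,n}.$$
Suppose that $\chi>0$ and $\rho_k\ge R/2$ on $[t_0,t_0+\sigma R]$. For $j\le k$ and $m=k+1-j$, Taylor's formula gives
$$z_j(t_0+\sigma R)\ge R^{r_j}\Big(2^{-r_{k+1}}\frac{\sigma^m}{m!}-\sum_{l<m}\frac{\sigma^l}{l!}\Big)>0,$$
contradicting (14). So within time $\sigma R$, either $\chi\le0$ or $\rho_k$ is halved. By iteration, within time $2\sigma R$ either $\chi\le0$ or $\rho_k=0$, and the latter implies $\chi=0$. ∎

**Lemma 6.** *There is $C_1\ge1$ with the following property. Let a trajectory start at $z(0)\in\mathcal P$ and satisfy, a.e.,*
$$z_{n+1}\le-b_n\rho_n^\theta\ \text{ if }z\notin\mathcal P,\qquad z_{n+1}\ge b_n\rho_n^\theta\ \text{ if }z\in\mathcal P^\circ.$$
*Put $R=\rho_n(z(0))$. Then, on its interval of definition, $\rho_n(z(t))\le C_1R$, and $z(t)=\mathbf 0$ for $t>C_1R$.*

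The constant $C_1$ does not depend on any upper bound for $|z_{n+1}|$. This is needed in Theorem 2.

*Proof.* Condition $(\mathrm A_n)$ holds, so $\phi_n\ge0$ throughout. By (12), $\phi_{k+1}\ge0$ implies $(\mathrm A_k)$. Downward induction gives $z(t)\in\mathcal P$.

Next we verify $(\mathrm B_n)$. Let $k<n$. On $\{\phi_k=0,\ \rho_{k-1}>0\}$, relations (12) and (13) give $\dot\phi_k>0$ a.e., so this set of times is null. On $\{\phi_k=0,\ \rho_{k-1}=0\}$ we have $z_1=0$, and repeated differentiation gives $z=\mathbf 0$ a.e. on this set. Thus $\phi_n>0$ implies $z\in\mathcal P^\circ$ at almost every time, which proves $(\mathrm B_n)$.

Until $\phi_n\le\rho_{n-1}^{r_n}$ is reached, $z_n$ increases, so $-R^{r_n}\le z_n\le\alpha_{n-1}$. Afterwards $|z_n-\alpha_{n-1}|\le\rho_{n-1}^{r_n}$. In both cases
$$|z_n|\le(b_{n-1}+1)\max\{R,\rho_{n-1}\}^{r_n}.$$
By (6), $\dot\rho_{n-1}\le b_{n-1}+1$ a.e. where $\rho_{n-1}>R$. Hence $\rho_n(z(t))\le C(R+t)$, with $C$ depending only on $b_{n-1}$.

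Put $t_{n+1}=0$ and $t_k=t_{k+1}+2\sigma C(R+t_{k+1})$. By (12), $\phi_{k+1}\le\rho_k^{r_{k+1}}$ implies $(\mathrm B_k)$. Lemma 5 and downward induction give $\phi_k\le\rho_{k-1}^{r_k}$ for $t\ge t_k$. For $k=1$ this means $z_1=0$, so $z=\mathbf 0$ for $t>t_1$. Since $t_1$ is a constant multiple of $R$, both claims follow. ∎

**Theorem 2.** *Let $U,\delta>0$ and $\varepsilon\in(0,1]$. There exist $c>0$, a positive definite function $V$ of degree one, and a function $\kappa$ of degree $\theta$, both smooth on $\mathbb R^n\setminus\{\mathbf 0\}$, such that*

a) $|\kappa(y)|\le UV(y)^\theta$;

b) $\nabla V(y)\big(Ay+B(\kappa(y)+h)\big)\le-c$ *whenever $y\ne\mathbf 0$ and $|h|\le(1-\varepsilon)UV(y)^\theta$;*

c) $\kappa(y)\le-U\tau^\theta$ *whenever $\tau>0$ and $p_y(\tau)\ge\delta\beta(\tau)$.*

*Proof.* If $V,\kappa$ work for $(\gamma U,\gamma\delta)$ with $\gamma>0$, then $V(\gamma y)$ and $\kappa(\gamma y)/\gamma$ work for $(U,\delta)$. We may therefore assume that $\varepsilon U\ge b_n$ and $\delta>C_0$. Define the upper semicontinuous map
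$$F(y)=\begin{cases}[\varepsilon U,2U],&y\in\mathcal P^\circ,\\ [-2U,-\varepsilon U],&y\notin\mathcal P,\\ [-2U,2U],&\text{otherwise},\end{cases}$$
and consider
$$\dot y\in\mathrm{co}\big((Ay+BF(y))\cup\{-Gy\}\big).\tag{15}$$
The extra direction $-Gy$ will make the level sets of a Lyapunov function transversal to the dilation.

*Step 1: the origin of (15) is locally asymptotically stable.* Solutions are global because the right-hand side has linear growth. By measurable selection, each satisfies
$$\dot y=\xi(Ay+Bu)-(1-\xi)Gy,\qquad \xi(t)\in[0,1],\quad u(t)\in F(y(t)).$$
Given $t_0$, put
$$s(t)=\int_{t_0}^t(1-\xi),\qquad\hat t(t)=\int_{t_0}^t\xi\exp(s).$$
Both functions are nondecreasing, and $s+\hat t\ge t-t_0$. By (5), $\tilde y=\mathbf d(s)y$ satisfies
$$\dot{\tilde y}=\xi\exp(s)\,\big(A\tilde y+B\exp(\theta s)u\big).$$
Changing variables through the left-continuous inverse of $\hat t$ gives $\tilde y(t)=z(\hat t(t))$, where $z$ is a trajectory with input $\exp(\theta s)u$. Since $\mathcal P$ and $\mathcal P^\circ$ are cones, this input is at most $-\varepsilon U$ when $z\notin\mathcal P$ and at least $\varepsilon U$ when $z\in\mathcal P^\circ$.

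Suppose first that $y(t_0)\in\mathcal P$ and $R=\rho_n(y(t_0))<1/C_1$. Lemma 6 applies as long as $\rho_n(z)\le1$. It gives $\rho_n(z)\le C_1R<1$, so it applies throughout. At each $t$, either $\hat t\ge1$ and $y=\mathbf 0$, or $s\ge t-t_0-1$. Hence
$$\rho_n(y(t))\le C_1R\exp(-[t-t_0-1]^+).\tag{16}$$

Now take $t_0=0$ and $\nu\in(0,1)$. Let $\|y(0)\|\le\nu$ be so small that every trajectory from $y(0)$ with input at most $-\varepsilon U$ has only negative components at time $\nu$. By (14), such a trajectory is then in $\mathcal P$. So, before $y$ first meets $\mathcal P$, we have $\hat t(t)<\nu$, and the input of $z$ up to time $\hat t(t)$ is bounded by $2U\exp(\theta s(t))$. Gronwall's inequality and $r_k\ge1+\theta$ for $k\le n$ yield
$$\|y(t)\|\le3(1+2U)\nu\exp(-s(t))\le3(1+2U)\nu\exp(-[t-1]^+).\tag{17}$$
For small $\nu$, use (17) until $y$ meets $\mathcal P$, if it does, and (16) afterwards. This proves Lyapunov stability and the convergence of all solutions from some closed ball $\mathbf B$ around the origin.

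*Step 2: construction of $V$.* Replace the right-hand side of (15) by $\{-Gy\}$ outside $\mathbf B$. The new map is upper semicontinuous with compact convex values. Its solutions solve (15) and reach $\mathbf B$, so Lemma 2 provides a function $W$.

In particular, $\nabla W(y)Gy>0$ for $y\ne\mathbf 0$. Thus $s\mapsto W(\mathbf d(s)y)$ increases from $0$ to $\infty$ with positive derivative. Choose $W_0>0$ so that
$$\{W\le W_0\}\subset\mathbf B\cap\{\|y\|<\delta\beta(1)/3\}.$$
Define $V(\mathbf 0)=0$, and define $V(y)$ for $y\neq\mathbf 0$ by $W(\mathbf d(-\ln V(y))y)=W_0$. Then $V$ has degree one and is smooth off the origin by the implicit function theorem. On the compact hypersurface $S=\{V=1\}$, the gradient $\nabla V$ is a positive multiple of $\nabla W$. Therefore
$$J(y,u):=\nabla V(y)(Ay+Bu)<0,\qquad y\in S,\ u\in F(y).\tag{18}$$

*Step 3: construction of $\kappa$.* The set
$$O=\{y\in S:\ J(y,u)<0\text{ for all }u\in[-2U,-\varepsilon U]\}$$
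is open in $S$ and contains $S\setminus\mathcal P^\circ$. Hence $S\setminus\mathcal P^\circ$ and $S\setminus O$ are disjoint compact sets. Choose a smooth $\kappa:S\to[-U,U]$ equal to $-U$ on the first and to $U$ on the second. Extend it with degree $\theta$ and set $\kappa(\mathbf 0)=0$. This gives a).

Let $y\in S$, $|h|\le(1-\varepsilon)U$ and $u=\kappa(y)+h$. If $y\notin\mathcal P^\circ$ or $y\notin O$, then $u\in F(y)$, so $J(y,u)<0$. If $y\in O\cap\mathcal P^\circ$, the affine function $J(y,\cdot)$ is negative at both $-2U$ and $2U$, hence at $u$. Compactness gives b) on $S$, and (5) extends it to all $y\ne\mathbf 0$.

By (7), it suffices to prove c) for $\tau=1$. If $p_y(1)\ge\delta\beta(1)$, then $y\notin\mathcal P$ by Lemma 4, so $\kappa(y)=-UV(y)^\theta$. Also $3\|y\|\ge p_y(1)$, so $V(y)>1$ by the choice of $W_0$. Thus $\kappa(y)\le-U$. ∎

**Remark 2.** The smooth law is obtained through Lemma 2 and is not in closed form. For $\mu=-1$, one may use instead the explicit relay
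$$\kappa(y)=\begin{cases}U,&\gamma y\in\mathcal P,\\-U,&\text{otherwise},\end{cases}\qquad\gamma\varepsilon U\ge b_n,\quad\gamma\delta>C_0.\tag{19}$$
After the scaling by $\gamma$, each of its Filippov values plus $h$ lies in $F$. So (18) and compactness give b), and Lemma 4 gives c). All the conclusions of Theorem 3 for $\mu=-1$ therefore hold for (19) as well.

### C. Finite-time Non-overshooting Consensus

**Theorem 3.** *Let $n\ge2$, $\mu\in[-1,0)$, $\bar g\ge1$ and $a\ge0$, with $D_0=D=0$ if $\mu>-1$. Let*
$$U>\max\{a+D_0+D,\ \ D_0+(2\bar g-1)D\}.\tag{20}$$
*Let $\kappa$ be given by Theorem 2, with $\delta$ from (8) and*
$$\varepsilon=\frac{U-D_0-(2\bar g-1)D}{\bar g\,U}.$$
*Then, on every graph in $\mathbb G(\bar g)$, the protocol $u_i=\kappa(y_i)$ achieves finite-time non-overshooting consensus with the homogeneous cone $\Omega\supset\mathcal K_a^N$ of (8). The bound (10) holds from every initial error. The law $\kappa$ is continuous if $\mu>-1$ and bounded by $U$ if $\mu=-1$.*

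By Lemma 3, $a$ can be chosen so that $\Omega$ contains the cone $\Omega_{\mathbf d}$ of [12] and any given compact subset of $\operatorname{int}\Sigma$.

*Proof.* Theorem 2c is the rule (9), so Theorem 1 gives invariance and (10). The last assertion follows from Theorem 2a. It remains to prove finite-time stability, which we do in the coordinates $y_i$. With $\omega_j=u_j+q_j$,
$$\dot y_i=Ay_i+B(u_i+h_i),\qquad h_i=q_i-\sum_{j=0}^Nw_{ij}\omega_j.$$

*Case $\mu>-1$.* Here $\theta>0$ and $\varepsilon=1/\bar g$. Let
$$\mathcal V=\max_j\,g_j^{-1/\theta}V(y_j),$$
and suppose that $\mathcal V>0$ and that $i$ attains the maximum. By Theorem 2a and (4),
$$|h_i|\le U\mathcal V^\theta\sum_{j=1}^Nw_{ij}g_j=UV(y_i)^\theta\Big(1-\frac1{g_i}\Big)\le(1-\varepsilon)UV(y_i)^\theta.$$
Theorem 2b gives $\dot{\mathcal V}\le-c\,\bar g^{-1/\theta}$ a.e. on $\{\mathcal V>0\}$. This proves Lyapunov stability, and $e(t)=\mathbf 0$ for $t\ge\bar g^{1/\theta}\mathcal V(0)/c$.

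*Case $\mu=-1$.* Number the followers so that $g_1\le\dots\le g_N$, and put $T_0=0$. We show that the $y_i$ vanish one after another. Suppose that $y_1,\dots,y_{i-1}$ vanish on $[T_{i-1},\infty)$. Put
$$\Delta=U+D-D_0>0,\qquad m_j=D_0+\Delta g_j/g_i.$$

We claim that $|\omega_j|\le m_j$ for all $j\ge0$, a.e. on this interval. This is clear for $j=0$. It holds for $j\ge i$ because then $m_j\ge U+D$. For $1\le j<i$, the identity $y_j\equiv\mathbf 0$ gives $\omega_j=\sum_lw_{jl}\omega_l$, while (4) gives $m_j=\sum_lw_{jl}m_l+\Delta/g_i$. Hence
$$|\omega_j|-m_j<\sum_{l=0}^Nw_{jl}(|\omega_l|-m_l).$$
The maximum of $|\omega_j|-m_j$ is therefore not attained at such a $j$, and the claim follows.

Consequently,
$$|h_i|\le D+m_i-\frac\Delta{g_i}\le U+2D-\frac\Delta{\bar g}=(1-\varepsilon)U.$$
By Theorem 2b, $y_i$ vanishes on $[T_i,\infty)$, where $T_i=T_{i-1}+V(y_i(T_{i-1}))/c$.

Finally, let $R=\max_j\rho_n(y_j(0))$. We always have $|u_j+h_j|\le2(U+D)$, and $V/\rho_n$ is bounded. So (6) gives $V(y_j(t))\le C(R+t)$ for a constant $C$. Induction yields $T_N\le C'R$, with $C'$ independent of the solution and the disturbances. Thus $V(y_j(t))\le C(1+C')R$ for all $t$, which proves Lyapunov stability. ∎

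### D. Sharpness Analysis

In this subsection, $\beta$ and $\mathcal K_a$ are those for $\mu=-1$. No homogeneity of the controllers is assumed.

**Theorem 4.** *Let $n\ge2$.*

a) *Let $U>D_0+D$ and $e(0)\notin\mathcal K_{U-D_0-D}^N$. Under the disturbances $q_0=-D_0$ and $q_i=D$, $i\ge1$, the error leaves $\Sigma$ for all inputs with $|u_i|\le U$.*

b) *Let $D=0$ and $U>D_0$. Let $\kappa:\mathbb R^n\to[-U,U]$ be continuous a.e., and suppose that $\mathcal K_{U-D_0}^2$ is safe for (3) on the directed path $0\to1\to2$. Then (3) does not achieve consensus on this path, even asymptotically.*

c) *Let $D_0=D=0$. Let $\kappa$ be measurable, of at most linear growth, and Lipschitz near $-\eta_1$, with $\kappa(-\eta_1)>0$. On every sufficiently long directed path $0\to1\to\dots\to N$, the solutions starting from $e_i(0)=-i\eta_1$ leave $\Sigma$.*

*Proof.* For a), integration gives $e_{i,1}(t)\ge p_{e_i(0)}(t)-(U-D_0-D)\beta(t)$. The right-hand side is positive for some $i$ and $t$.

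For b), put $a=U-D_0$, and let $z$ be a continuity point of $\kappa$ with $z_n>0$. Then $p_z(t)>0$ for large $t$. So for large $\tau$ the polynomial
$$Q(t)=\frac a{n!}(t-\tau)^2(t+1)^{n-2}$$
satisfies $Q+p_z\ge0$ on $[0,\infty)$. Since $a\beta-Q$ has degree less than $n$, we can define $e_2(0)$ by $p_{e_2(0)}=a\beta-Q$. Put $e_1(0)=e_2(0)-z$. Both vectors belong to $\mathcal K_a$, and $y_2(0)=z$. For $q_0=-D_0$,
$$e_{2,1}(\tau)=\int_0^\tau\frac{(\tau-t)^{n-1}}{(n-1)!}\,(u_2(t)+U)\,dt.$$
Safety forces $u_2=-U$ a.e. on $[0,\tau]$, and continuity gives $\kappa(z)=-U$.

The Filippov regularization of $\kappa$ is therefore $\{-U\}$ on $\{z_n>0\}$. Now take $q_0=0$ and $e_1(0)=-\eta_1$. Then $e_{1,n}$ never becomes positive, so $e_{1,1}\le-1$ for all time.

For c), put $\kappa_*=\kappa(-\eta_1)$ and $\zeta_i=y_i+\eta_1$. The hypotheses give $|u_i-\kappa_*|\le C\|\zeta_i\|$ for some $C$ and all $i\ge1$. Also $\zeta_i(0)=\mathbf 0$ and $\dot\zeta_i=A\zeta_i+B(u_i-u_{i-1})$. Hence $Z=\sum_{i=1}^N2^i\|\zeta_i\|$ satisfies
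$$\dot Z\le LZ+2\kappa_*,\qquad L=1+3C,$$
and $\|\zeta_N(t)\|\le2^{1-N}\kappa_*\exp(Lt)$. Since $\exp(1/2)<2$, for large $N$ we have $u_N\ge\kappa_*/2$ up to the time $t_N=N/(2L)$. Then
$$e_{N,1}(t_N)\ge-N+\frac{\kappa_*}{2\,n!}\Big(\frac N{2L}\Big)^n,$$
which is positive for large $N$ because $n\ge2$. ∎

Claim c) is a form of string instability [17], [18]. It applies to the law of [12] when $v_i$ is replaced by $y_i$, although the initial error belongs to $\Omega_{\mathbf d}$.

**Corollary 1.** *Let $n\ge2$, $\bar g\ge2$, $D=0$, $U>D_0$ and $a\ge0$. An a.e. continuous law with $|\kappa|\le U$ that achieves finite-time consensus and makes $\mathcal K_a^N$ safe on every graph in $\mathbb G(\bar g)$ exists if and only if $a<U-D_0$.*

*Proof.* Sufficiency is Theorem 3 with $\mu=-1$. Necessity follows from Theorem 4b, since the path with two followers has $(g_1,g_2)=(1,2)$. ∎

## V. Illustrative Example

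The following design is computed analytically. Consider three double integrators on a directed cycle, of which only the first senses the leader:
$$w_{10}=w_{13}=\tfrac12,\qquad w_{21}=w_{32}=1.$$
Equation (4) gives $(g_1,g_2,g_3)=(4,5,6)$. Take $\mu=-1$, $\bar g=6$, $U=2$, $D_0=1$, $D=0$ and $a=0.9$. Then $\delta=1/60$ and $\varepsilon=1/12$.

For $n=2$, the cone $\mathcal K_a$ is the stopping-distance set $\{z_1\le0,\ z_2\le\sqrt{2a|z_1|}\}$. With $b_1=2$ we get $\mathcal P=\mathcal K_2$, so $C_0=2$. Inequality (13) holds with $\ell_2=6$, so we take $b_2=8$. The value $\gamma=200$ satisfies the conditions in (19), and the protocol is
$$u_i=\begin{cases}2,&y_{i,1}\le0\ \text{ and }\ y_{i,2}\le\sqrt{|y_{i,1}|/50},\\-2,&\text{otherwise.}\end{cases}$$

It achieves consensus in finite time from every initial state, for every leader acceleration bounded by $1$. There is no overshoot if $e_{i,1}(0)\le0$ and $e_{i,2}(0)\le\sqrt{1.8\,|e_{i,1}(0)|}$ for all $i$.

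For instance, all followers may start $5$ m behind the leader and $3$ m/s faster, although two of them then measure zero disagreement. At $3.2$ m/s, Theorem 4a shows that no controller with the same input bound can guarantee safety.

## VI. Conclusion

On a fixed leader-rooted graph with a known bound on the mean hitting times, finite-time non-overshooting consensus of integrator chains needs no transmitted vector. A common memoryless feedback of the local disagreement suffices for every degree $\mu\in[-1,0)$. With bounded inputs and unperturbed followers, the attainable braking cones are exactly those with $a<U-D_0$.

Three questions remain open here: whether the term $(2\bar g-1)D$ in (20) can be reduced to $D$, whether the law for $\mu>-1$ can be given in closed form, and how the settling time must grow as $a$ approaches its limit.

## References

[1] W. Ni and D. Cheng, "Leader-following consensus of multi-agent systems under fixed and switching topologies," *Systems & Control Letters*, vol. 59, pp. 209–217, 2010.

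[2] S. P. Bhat and D. S. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Mathematics of Control, Signals, and Systems*, vol. 17, pp. 101–127, 2005.

[3] A. Polyakov, *Generalized Homogeneity in Systems and Control*. Springer, 2020.

[4] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 950–955, 2010.

[5] B. Tian, Z. Zuo, and H. Wang, "Leader-follower fixed-time consensus of multi-agent systems with high-order integrator dynamics," *International Journal of Control*, vol. 90, no. 7, pp. 1420–1427, 2017.

[6] Y. Wang and Y. Song, "Leader-following control of high-order multi-agent systems under directed graphs: Pre-specified finite time approach," *Automatica*, vol. 87, pp. 113–120, 2018.

[7] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

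[8] M. Krstic and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 51, no. 12, pp. 1938–1943, 2006.

[9] A. Polyakov and M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," *IEEE Transactions on Automatic Control*, vol. 68, no. 11, pp. 6434–6449, 2023.

[10] A. Polyakov and M. Krstic, "Homogeneous control systems on cones and nonovershooting finite-time stabilizers," arXiv:2305.08951, 2023.

[11] R. Schmid and H. D. Aghbolagh, "Nonovershooting cooperative output regulation of linear multiagent systems by dynamic output feedback," *IEEE Transactions on Control of Network Systems*, vol. 6, no. 2, pp. 526–536, 2019.

[12] M. Li, A. Polyakov, S. Wang, and G. Zheng, "Finite-time non-overshooting leader-following consensus control for multi-agent systems," arXiv:2412.07855, 2024.

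[13] J. Breeden and D. Panagou, "High relative degree control barrier functions under input constraints," in *IEEE Conference on Decision and Control*, 2021.

[14] A. Levant, "Quasi-continuous high-order sliding-mode controllers," *IEEE Transactions on Automatic Control*, vol. 50, no. 11, pp. 1812–1816, 2005.

[15] V. I. Korobov, "A solution of the problem of synthesis using a controllability function," *Doklady Akademii Nauk*, vol. 248, no. 5, pp. 1051–1055, 1979.

[16] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM Journal on Control and Optimization*, vol. 48, no. 6, pp. 4089–4118, 2010.

[17] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, vol. 49, no. 10, 2004.

[18] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

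[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] F. H. Clarke, Y. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *Journal of Differential Equations*, vol. 149, pp. 69–114, 1998.

[21] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 5, pp. 313–367, 2000.
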